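# Sharp Left Tails for Follow-the-Perturbed-Leader Counterparts of Tsallis and Hybrid Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Regularized-Leader (FTRL) with Tsallis or hybrid regularizers is the usual route to Best-of-Both-Worlds (BOBW) guarantees. Recent work proposes to imitate it by Follow-the-Perturbed-Leader (FTPL) with perturbations unbounded on both sides. We determine how much of a left tail this requires. To every nonnegative combination $V$ of Tsallis entropies, the log-barrier, Shannon entropy and its complement, we attach an explicit constant $s$. Any i.i.d. perturbation that reproduces $V$, even on two arms, must satisfy $\Pr[r<-x]\ge\exp(-O(e^{\pi x/s}))$, so it cannot be bounded below. We construct perturbations attaining this bound for every Tsallis entropy and for a class of hybrids. In these cases, the smallest median of a nonnegative perturbation that reproduces $V$ within error $\varepsilon$ is $(s/\pi)\log\log(1/\varepsilon)+O(1)$. The extremal perturbations also satisfy, for any number of arms, the stability condition that symmetric Fréchet-type perturbations are known to violate.

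## 1 Introduction

A multi-armed bandit policy repeatedly chooses one of $K$ arms and sees only the loss of its choice. Two standard methods turn estimated cumulative losses into a random choice. FTRL solves a regularized problem over the simplex (Audibert and Bubeck, 2009). FTPL adds noise and takes the best arm (Kalai and Vempala, 2005). FTRL achieves BOBW guarantees with the $1/2$-Tsallis entropy (Zimmert and Seldin, 2021), and hybrid regularizers extend its reach to other problems (Bubeck et al., 2018; Zimmert et al., 2019).

Every sufficiently regular perturbation has a corresponding regularizer (Hofbauer and Sandholm, 2002). The converse holds for two arms if dependent noise is allowed (Feng et al., 2017), and fails for Tsallis entropy when $K\ge4$ (Kim and Tewari, 2019). A recent preprint studies the existence of a joint noise law for entmax (arXiv:2612.17151). For Shannon entropy, Gumbel noise is an i.i.d. counterpart, though not the only one when $K=2$ (Yellott, 1977).

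Most BOBW analyses of FTPL use nonnegative perturbations, such as Fréchet or Pareto noise (Honda et al., 2023; Lee et al., 2024, 2026; Chen et al., 2026). Lee et al. (2025) extended the analysis to perturbations on the whole line, with a polynomial right tail and a sufficiently light left tail. They expected such noise to approximately reproduce Tsallis–Shannon hybrids. They also conjectured that symmetric noise reproduces the $1/2$-Tsallis entropy on two arms, and showed that symmetric Fréchet-type noise can violate the key stability condition when $K\ge3$. Their work leaves open whether reproducing these regularizers needs a left tail at all, and how light that tail can be.

**Contribution.** We first show that a left tail is always needed.

**Proposition 1.1 (lower bound, informal).** *Every i.i.d. perturbation that reproduces a hybrid regularizer $V$ has left tail at least $\exp(-O(e^{\pi x/s(V)}))$. For the $1/2$-Tsallis entropy, $s(V)=1$.*

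We then show that the constant $\pi/s(V)$ is exact for a large class of regularizers.

**Proposition 1.2 (construction, informal).** *Let $V$ be a Tsallis entropy, or a combination of Tsallis entropies of exponent at most $1/2$, the log-barrier, and Shannon terms of limited weight. Then some i.i.d. perturbation reproduces $V$ exactly on two arms, with a polynomial right tail and left tail $\exp(-\Theta(e^{\pi x/s(V)}))$.*

To our knowledge, neither this bound on the left tail nor an exact i.i.d. counterpart of these hybrids was known. The results concern arm-selection probabilities. They are not regret lower bounds, since nonnegative perturbations can have optimal regret without reproducing any of these regularizers.

## 2 Preliminaries

### 2.1 FTPL and FTRL with hybrid regularizers

Let $\lambda\in\mathbb R^K$ be the estimated cumulative loss multiplied by the learning rate. For $r_j$ i.i.d. from $\mathcal D$, the arm-selection probabilities of FTPL and FTRL are

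$$\phi_i(\lambda;\mathcal D)=\Pr\big[i=\arg\min_j\{\lambda_j-r_j\}\big],\qquad p(\lambda;V)=\arg\min_p\{\langle\lambda,p\rangle+V(p)\}.$$

A *hybrid regularizer* is $V(p)=\sum_i\psi(p_i)$, where $\psi$ is a nonzero, finite, nonnegative combination of

$$-\frac{x^\beta}{1-\beta}\ \ (0<\beta<1),\qquad-\log x,\qquad x\log x,\qquad(1-x)\log(1-x).$$

Throughout, $c$ and $C$ are positive constants that depend only on $V$ and may change between lines.

### 2.2 Two-armed bandits

For $K=2$,

$$Q(p):=\frac{d}{dp}V(p,1-p)=h(1-p)-h(p),\qquad h(x)=\sum_kc_kx^{-a_k}-\gamma\log x,$$

where $1\ge a_1>a_2>\dots>0$ and $c_k>0$. A Tsallis term of unit weight has $a_k=1-\beta$ and $c_k=\beta/(1-\beta)$. The log-barrier has $a_k=1$, and $\gamma$ is the total weight of the two Shannon terms. We put $\alpha=1/a_1$ when the sum is nonempty.

Let $X=Q(U)$ with $U$ uniform on $(0,1)$, and let $\bar g(t)=\mathbb Ee^{itX}$. The first-order condition gives $p_1(\lambda;V)=\Pr[X\le\lambda_2-\lambda_1]$. Hence, however ties are broken,

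$$\operatorname{err}(\mathcal D):=\sup_{\lambda\in\mathbb R^2}|\phi_1(\lambda;\mathcal D)-p_1(\lambda;V)|$$

is the Kolmogorov distance between $r_2-r_1$ and $X$. We say that $\mathcal D$ *reproduces* $V$ if $\operatorname{err}(\mathcal D)=0$. Equivalently, the characteristic function $g$ of $\mathcal D$ satisfies $|g|^2=\bar g$.

**Definition 2.1.** The *width* of $V$ is

$$s=s(V)=\max_{0\le\theta\le\pi/2}S(\theta),\qquad S(\theta)=2\gamma\theta+2\sum_kc_k(2\cos\theta)^{a_k}\sin(a_k\theta).$$

The width is $\pi$ for Shannon entropy and $2$ for the log-barrier. For the $\beta$-Tsallis entropy it is $\frac{\beta}{1-\beta}\big(2\cos\frac{\pi}{4-2\beta}\big)^{2-\beta}$, which equals $1$ at $\beta=1/2$.

### 2.3 Standard analysis tools

We use the following published results.

**(T1) Complete Bernstein functions** (Schilling et al., 2012, Theorem 6.2 and Corollary 7.6). A function $f:(0,\infty)\to[0,\infty)$ is a *complete Bernstein function* (CBF) if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\ge0$ on the upper half-plane. Equivalently,
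$$f(z)=b_0+b_1z+\int_{(0,\infty)}\frac{z}{z+y^2}\,\rho(dy)$$
with $b_0,b_1\ge0$ and a positive measure $\rho$. Finite pointwise limits of CBFs are CBFs.

**(T2) Descartes' rule** (Pólya and Szegő, 1976, Part V, Chapter 1). A nonzero real power series has no more positive zeros than its coefficients have sign changes. The function $j\mapsto\int_1^\infty m(x)x^{-j-1}dx$ has no more sign changes than $m$.

**(T3) The cross theorem** (Jarnicki and Pflug, 2011, Chapter 5), for sectors. Let $0<\omega\le\pi$, and let $u$ be a function on $(0,\infty)^2$. Suppose that, whenever one variable is fixed and positive, $u$ extends holomorphically in the other to $\{|\arg|<\omega\}$. Then $u$ extends holomorphically to $\{|\arg z|+|\arg w|<\omega\}$. A uniform bound on the modulus of the one-variable extensions also bounds this extension.

**(T4) Infinitely divisible tails** (Pakes, 2004). The right tail of an infinitely divisible law on $\mathbb R$ is subexponential if and only if that of its Lévy measure is. In that case the two tails are asymptotically equal. Regularly varying tails are subexponential.

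## 3 Lower bound on the left tail

The following bound covers exact and approximate reproduction together. It assumes nothing about the perturbation.

**Theorem 3.1.** *Let $V$ be any hybrid regularizer. For every distribution $\mathcal D$ with a median $m$, and every $x\ge0$,*

$$\operatorname{err}(\mathcal D)+\Pr_{r\sim\mathcal D}[r<m-x]\ \ge\ \exp\big(-Ce^{\pi x/s}\big).$$

Reflecting $\mathcal D$ does not change its error, so no semi-infinite perturbation reproduces a hybrid regularizer. The bound also applies with more arms, because sending $K-2$ losses to infinity recovers the two-armed policies.

The proof shows that $\bar g$ decays at exponential rate at least $s$. The Fourier transform of a law that nearly vanishes on a half-line cannot decay so fast. This second step is the logarithmic-integral method of Paley–Wiener, Levinson and Beurling (see Koosis, 1988).

## 4 Matching construction with asymmetric perturbations

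For Shannon entropy, the Gumbel left tail $\exp(-e^x)$ attains Theorem 3.1. We now construct its analogue for other regularizers.

**Definition 4.1.** A hybrid regularizer with at least one Tsallis or log-barrier term is *admissible* if either

- (a) every $a_k$ is at least $1/2$, and $2\pi\gamma\le s$; or
- (b) it is a multiple of one $\beta$-Tsallis entropy, with $0<\beta<1$.

For example,

$$\psi(x)=-2\sqrt x-w\log x+\gamma_1x\log x+\gamma_2(1-x)\log(1-x)$$

is admissible for every $w\ge0$ when $\gamma_1+\gamma_2\le3/(4\pi)$, because $S(\pi/3)\ge1+2\pi\gamma/3$.

**Theorem 4.2.** *Every admissible $V$ is reproduced by a distribution $\mathcal D^+$ with median zero such that*

$$\exp\big(-Ce^{\pi x/s}\big)\le\Pr[r<-x]\le\exp\big(-ce^{\pi x/s}\big)\qquad(x\ge0),$$

*and $\Pr[r>x]\sim(c_1/x)^\alpha$ as $x\to\infty$.*

The two theorems give the cost of insisting on nonnegative noise.

**Corollary 4.3.** *Let $V$ be admissible. As $\varepsilon\downarrow0$, the infimum of the medians of distributions on $[0,\infty)$ with error at most $\varepsilon$ is*

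$$\frac s\pi\log\log\frac1\varepsilon+O(1).$$

Most of the work lies in the next statement.

**Proposition 4.4.** *If $V$ is admissible, then $X$ is infinitely divisible. More precisely, there is a completely monotone Lévy density $\nu$ on $(0,\infty)$ such that, for $t\ge0$,*

$$\Psi(t):=-\log\bar g(t)=2\int_0^\infty(1-\cos tx)\,\nu(x)\,dx\ \le\ st+C\log(2+t).$$

The perturbation $\mathcal D^+$ keeps only the positive jumps of $X$. In $r_2-r_1$, the other arm supplies the negative jumps. The same operation turns the logistic law into the Gumbel law.

## 5 FTPL with other left tails

### 5.1 Two-armed bandits

A perturbation with median zero that reproduces $V$ satisfies $\Pr[r<-x]\le2\Pr[X>x]=O(x^{-\alpha})$. This end of the range is attained too, as is every larger tail index.

**Proposition 5.1.** *Let $V$ be admissible and $\alpha\le\alpha'<\infty$. Then $V$ is reproduced by a distribution whose right and left tails are regularly varying with indices $-\alpha$ and $-\alpha'$. For $\alpha'=\alpha$, the distribution can be taken symmetric.*

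So the same two-armed policy arises from left tails ranging from polynomial to doubly exponential, with or without a Shannon term. As a by-product, the symmetric case contains Conjecture 5.2 of Lee et al. (2025).

### 5.2 Generalization to multi-armed bandits

With more arms, the choice among these perturbations matters. Lee et al. (2025) prove the following stability estimate for their asymmetric family (their Theorem 4.1), and show that it fails for a class of symmetric laws (their Proposition 5.5). Our extremal perturbation satisfies it.

**Proposition 5.2.** *Let $V$ be admissible, and run FTPL with $\mathcal D^+$ on any number $K\ge2$ of arms. If $\lambda_i$ is the $\sigma_i$-th smallest coordinate of $\lambda$, then*

$$-\frac{\partial\phi_i/\partial\lambda_i}{\phi_i}\le C\min\Big\{\sigma_i^{-1/\alpha},\ \frac1{1+\lambda_i-\min_j\lambda_j}\Big\}.$$

Exact agreement with FTRL on two arms is therefore compatible with this key condition for every $K$.

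## 6 Conclusion

Reproducing a hybrid regularizer with i.i.d. noise requires a perturbation unbounded on both sides. For admissible regularizers, the lightest possible left tail is $\exp(-\Theta(e^{\pi x/s}))$. The lower bound holds for all hybrids. Our construction does not cover mixtures with a large Shannon weight, or mixtures containing a Tsallis exponent above $1/2$. Whether the bound is attained there remains open.

## A Proof of Theorem 3.1: lower bound

**Lemma A.1.** *Every hybrid regularizer satisfies $|\bar g(t)|\le C(1+|t|)e^{-s|t|}$.*

Take $m=0$. The theorem is trivial if its left-hand side is at least $1$. Otherwise, let $\delta\in(0,1)$ be any upper bound on that side.

Since $|Q(p)|\le C/\min(p,1-p)$, we have $\Pr[|X|>M]\le C/M$. Integration by parts on $(-M,M]$ gives

$$\big||g(t)|^2-\bar g(t)\big|\le2\Pr[|X|>M]+4\delta+2M|t|\delta.$$

With $M=\delta^{-1/2}$, the right-hand side is at most $C(1+|t|)\sqrt\delta$.

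Let $r'=\max(r,-x)+x\ge0$ and $L(z)=\mathbb Ee^{-zr'}$. Define $T$ by $\delta=e^{-2sT}$. Lemma A.1 yields

$$|L(it)|\le|g(t)|+2\delta\le C(1+|t|)\,e^{-s\min(|t|,T)/2}.$$

The function $L$ is bounded and holomorphic on the right half-plane, and continuous on its closure. Also $L(1)\ge e^{-x}/2$, because $\Pr[r\le0]\ge1/2$. The Poisson inequality for $\log|L|$ gives

$$-x-\log2\le\frac1\pi\int_{\mathbb R}\frac{\log|L(it)|}{1+t^2}\,dt\le C-\frac{s}{2\pi}\log(1+T^2).$$

Thus $T\le Ce^{\pi x/s}$, which proves the theorem. ∎

### A.1 Proof of Lemma A.1

Substitute $p=1/(1+e^{-y})$. Then $dp=dy/(4\cosh^2(y/2))$ and

$$Q=\gamma y+\sum_kc_kQ_{a_k}(y),\qquad Q_a(y)=(1+e^y)^a-(1+e^{-y})^a.$$

These functions are holomorphic for $|\operatorname{Im}y|<\pi$, and

$$Q_a'(y)=2a\,(2\cosh(y/2))^{a-1}\cosh((1+a)y/2).\tag{1}$$

Let $y=v+2i\theta$ with $v>0$ and $0<\theta<\pi/2$. For $b\in\{1,1+a\}$, the angle $A_b=\arg\cosh(by/2)$ lies in $(0,\pi)$ and satisfies $\cot A_b=\coth(bv/2)\cot(b\theta)$. Hence $A_{1+a}\ge A_1$, and

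$$\arg Q_a'(y)=A_{1+a}-(1-a)A_1\in(0,\pi).$$

So $\operatorname{Im}Q_a(v+2i\theta)$, which is even in $v$, is strictly increasing in $|v|$. At $y=2i\theta$ we have $Q=iS(\theta)$. Therefore $\operatorname{Im}Q\ge S(\theta)\ge0$ on the whole line $\operatorname{Im}y=2\theta$.

For $t>0$ we may move the integral defining $\bar g$ to this line, obtaining

$$|\bar g(t)|\le e^{-tS(\theta)}\int_{\mathbb R}\frac{dv}{2\cosh v+2\cos2\theta}=\frac{2\theta}{\sin2\theta}\,e^{-tS(\theta)}.$$

Let $\theta^*$ maximize $S$, and take $\theta=(1-1/t)\theta^*$ for $t\ge2$. On $[0,\pi/2]$ cosine is decreasing and sine is concave, so $S(\theta)\ge(1-1/t)s$. The prefactor is $O(t)$. The lemma follows because $\bar g$ is even and bounded. ∎

## B Proofs of Theorem 4.2 and Corollary 4.3

Let $\mathcal D^+$ be the infinitely divisible law with Lévy density $\nu$ on $(0,\infty)$, no negative jumps and no Gaussian part, translated to have median zero. By Proposition 4.4, $|g|=e^{-\Psi/2}$, so $\mathcal D^+$ reproduces $V$.

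Since $Q(1-q)\sim c_1q^{-a_1}$ as $q\downarrow0$, two applications of (T4) give

$$\Pr[r>x]\sim\int_x^\infty\nu(y)\,dy\sim\Pr[X>x]\sim(c_1/x)^\alpha.\tag{2}$$

For the left tail, let $\Lambda(z)=\log\mathbb Ee^{-zr}$. This is finite for $z\ge0$ because there are no negative jumps. Recall that

$$\frac{1-e^{-zx}}z=\frac2\pi\int_0^\infty\frac{1-\cos tx}{z^2+t^2}\,dt.$$

For $z\ge1$, the Lévy–Khintchine formula, Tonelli's theorem and Proposition 4.4 give

$$\begin{aligned}\frac{\Lambda(z)}z-\Lambda(1)&=\int_0^\infty\Big(1-e^{-x}-\frac{1-e^{-zx}}z\Big)\nu(x)\,dx\\&=\frac1\pi\int_0^\infty\Psi(t)\Big(\frac1{1+t^2}-\frac1{z^2+t^2}\Big)dt\ \le\ \frac s\pi\log z+C.\end{aligned}$$

By Markov's inequality,

$$\Pr[r<-x]\le\exp\Big(z\Big(-x+\frac s\pi\log z+C\Big)\Big).$$

For large $x$, the choice $z=e^{\pi(x-C-1)/s}$ makes this $e^{-z}$. For bounded $x$, use $\Pr[r<0]\le1/2$ and decrease $c$. The matching lower bound is Theorem 3.1. This proves Theorem 4.2.

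For Corollary 4.3, let $\mathcal D$ be supported on $[0,\infty)$ with median $m$. Theorem 3.1 with $x=m$ gives $\operatorname{err}(\mathcal D)\ge\exp(-Ce^{\pi m/s})$. Conversely, for $r\sim\mathcal D^+$, the variable $\max(r,-m)+m$ is nonnegative and has median $m$. By coupling, its error is at most $2\Pr[r<-m]\le2\exp(-ce^{\pi m/s})$. Solving both bounds for $m$ proves the corollary. ∎

## C Proof of Proposition 4.4: infinite divisibility

In each admissible case we prove that $\bar g>0$ and

$$z\mapsto\Psi(\sqrt z)\text{ is a CBF},\qquad\Psi(t)\le st+C\log(2+t).\tag{3}$$

This suffices. In (T1), $b_0=0$ because $\Psi(0)=0$, and $b_1=0$ by the growth bound. Since

$$\frac{t^2}{t^2+y^2}=\int_0^\infty(1-\cos tx)\,ye^{-yx}dx,$$

we can take $\nu(x)=\frac12\int ye^{-yx}\rho(dy)$.

### C.1 Case (a): hybrid regularizers

**Step 1: inverting $Q$ on a half-plane.** Put $p=1-\zeta^{-2}$. With principal branches,

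$$Q=\sum_kc_k\zeta^{2a_k}+2\gamma\log\zeta-h(1-\zeta^{-2})\tag{4}$$

is holomorphic on the simply connected domain $H=\{\zeta:\operatorname{Im}\zeta>0,\ \operatorname{Re}p>1/2\}$. It extends continuously to the boundary, where $\operatorname{Im}Q\le s$:

- On $[\sqrt2,\infty)$, $Q$ is real.
- On $(-\infty,-\sqrt2]$, we have $\operatorname{Im}Q=2\pi\gamma+\sum_kc_k|\zeta|^{2a_k}\sin(2\pi a_k)\le2\pi\gamma$.
- Where $\operatorname{Re}p=1/2$ and $\arg p=\theta\in(0,\pi/2)$, we have $Q=iS(\theta)$.
- Where $\operatorname{Re}p=1/2$ and $\arg p=-\theta$, we have $\arg\zeta=\pi-\theta/2$, and
$$\operatorname{Im}Q=2\gamma(\pi-\theta)+2\sum_kc_k(2\cos\theta)^{a_k}\cos(\pi a_k)\sin(a_k(\pi-\theta))\le2\pi\gamma.$$
- As $\zeta\to0$, we have $Q\to i\pi\gamma$, and $\pi\gamma<s$.

Moreover $Q\sim c_1\zeta^{2a_1}$ uniformly as $\zeta\to\infty$. So $Q$ is a proper map from $\{\zeta\in H:\operatorname{Im}Q>s\}$ to $\{x:\operatorname{Im}x>s\}$. Every point of this half-plane therefore has the same number of preimages, counted with multiplicity.

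To find this number, write $\zeta=T^{1/(2a_1)}\xi$ and let $T\to\infty$. Every solution $\xi$ of $Q=iT$ approaches the unique root of $c_1\xi^{2a_1}=i$ in the closed upper half-plane. That root is simple and interior, so Hurwitz's theorem gives exactly one solution.

Thus $Q$ has a holomorphic inverse $p=P(x)$ on $\operatorname{Im}x>s$, with $\operatorname{Re}P>1/2$. The function $P$ is bounded, because $\zeta$ stays away from $0$.

**Step 2: the characteristic function has no zeros.** Since $S(0)=0$ and $S(\pi/2)=\pi\gamma<s$, there is a point $p^*$ with $\operatorname{Re}p^*=1/2$, $\operatorname{Im}p^*>0$ and $Q(p^*)=is$.

For $\sigma$ slightly above $s$, the open mapping theorem gives a solution of $Q(p)=i\sigma$ near $p^*$. It is not on the line $\operatorname{Re}p=1/2$. By the symmetry $Q(1-\bar p)=-\overline{Q(p)}$, it can be taken to the right of that line. Hence $P(i\sigma)\to p^*$ as $\sigma\downarrow s$.

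For $t>0$ we have $\bar g(t)=2\operatorname{Re}\int_{1/2}^1e^{itQ}dp$. Deform the path into the vertical segment from $1/2$ to $p^*$, followed by the curve $P(i\sigma)$ for $s<\sigma<\infty$. The connecting arc at $\zeta=\infty$ contributes nothing: on it $\operatorname{Im}Q$ is bounded below by (4), and its length in the $p$-plane tends to zero. The integral over the vertical segment is purely imaginary.

Set $R(\sigma)=P(i\sigma)+\overline{P(i\bar\sigma)}-1$, so that $R(s+)=0$. Integration by parts gives

$$\bar g(t)=\int_s^\infty e^{-t\sigma}dR(\sigma)=e^{-st}G(t),\qquad G(t)=\int_0^\infty e^{-v}R(s+v/t)\,dv.$$

By Step 1, $R$ is bounded and holomorphic with positive real part on $\operatorname{Re}\sigma>s$. The same then holds for $G$ on $\operatorname{Re}t>0$. So $\bar g$ extends to a bounded, zero-free function on this half-plane, and $\Psi(t)=st-\log G(t)$ is holomorphic there.

Harnack's inequality gives $G(t)\ge G(1)/t$ for real $t\ge1$. This proves the growth bound in (3).

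**Step 3: the sign of $\operatorname{Im}\Psi$.** It remains to show that $\operatorname{Im}\Psi\ge0$ on the first quadrant. Since $|\arg G|<\pi/2$, this is immediate when $\operatorname{Im}t\ge\pi/(2s)$. For the remaining half-strip we use the following lemma.

**Lemma C.1.** *The function $\bar g$ extends continuously to $i\tau$ for $0<\tau\le\pi/(2s)$, and $\operatorname{Im}\bar g(i\tau)<0$ there.*

On the half-strip $\{\operatorname{Re}t>0,\ 0<\operatorname{Im}t<\pi/(2s)\}$, the function $\operatorname{Im}\bar g$ is bounded and harmonic. It vanishes on the bottom edge, equals $-e^{-s\operatorname{Re}t}\operatorname{Re}G<0$ on the top edge, and is negative on the left edge. By the maximum principle, $\operatorname{Im}\bar g\le0$ throughout.

Thus $\sin(\operatorname{Im}\Psi)\ge0$. Since $\operatorname{Im}\Psi\in(-\pi/2,\pi)$ on the half-strip, we get $\operatorname{Im}\Psi\ge0$. This proves (3). ∎

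### C.2 Proof of Lemma C.1

**A series for the boundary value.** Let $I(t)=\int_{\sqrt2}^\infty e^{itQ}\,2\zeta^{-3}d\zeta$ for $\operatorname{Im}t\ge0$. Formula (4) continues holomorphically in $\log\zeta$ throughout $|\zeta|>1$. We can therefore continue $I$ by rotating the path: follow the circle $|\zeta|=\sqrt2$ to the angle $\omega$, and then the ray of that angle. This representation is valid when $0<\arg t+2a_1\omega<\pi$.

The identity $\bar g(t)=I(t)+\overline{I(\bar t)}$ now extends $\bar g$ to $i\tau$. Since $I(i\tau)$ is real, $\operatorname{Im}\bar g(i\tau)=-\operatorname{Im}I(-i\tau)$.

Let $\mathcal C$ be the path with $\omega=\pi/(2a_1)$, joined to its mirror image and oriented upward. Put $\delta=\gamma\tau\le1/4$, and define

$$M(y)=\frac1{2\pi i}\int_{\mathcal C}\exp\Big(\tau\sum_kc_k\zeta^{2a_k}\Big)\zeta^{-y-1}d\zeta,\qquad e^{-\tau(h(1-q)-h(1))}=\sum_{j\ge0}d_jq^j.$$

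Then $d_0=1$. Termwise integration, valid because $|\zeta^{-2}|\le1/2$ on $\mathcal C$, gives

$$\operatorname{Im}I(-i\tau)=2\pi e^{-\tau h(1)}\sum_{j\ge0}d_jM(y_j),\qquad y_j=2(j+1-\delta).\tag{5}$$

We show that the first term is positive and dominates the rest.

**The coefficients $d_j$.** Let $\kappa=\sum_ka_kc_k$. The function $a\mapsto2^{1+a/2}\sin(a\pi/4)/a$ is log-concave on $[1/2,1]$ and exceeds $1.82$ at both endpoints. Hence $s\ge S(\pi/4)\ge\pi\gamma/2+1.82\kappa$. Together with $s\tau\le\pi/2$, this gives

$$\kappa\tau\le0.864(1-\delta),\qquad\kappa\tau+\delta\le0.9.\tag{6}$$

Every Taylor coefficient of $\tau(h(1-q)-h(1))$ lies in $[0,\kappa\tau+\delta]$. Comparing with $\exp(0.9q/(1-q))$ and using $l!\ge2^{l-1}$, we obtain

$$|d_j|\le\sum_{l=1}^j\binom{j-1}{l-1}\frac{0.9^l}{l!}\le0.9\cdot1.45^{j-1}\qquad(j\ge1).\tag{7}$$

**The integrals $M(y_j)$.** Since $1\le2a_k\le2$, there is a random variable $Z$ with

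$$\mathbb Ee^{\zeta Z}=\exp\Big(\tau\sum_kc_k\zeta^{2a_k}\Big)\qquad(\operatorname{Re}\zeta\ge0).$$

It is a sum of independent stable variables without positive jumps, with a constant in place of any term having $a_k=1/2$.

The exponential on the right is bounded between $\mathcal C$ and the line $\operatorname{Re}\zeta=\sqrt2$. For $y>0$ we may thus move $\mathcal C$ to that line, and Laplace inversion gives

$$M(y)=\frac{\mathbb E[Z_+^y]}{\Gamma(1+y)}>0.$$

Strict positivity follows from $\mathbb Ee^Z>1$. Integration by parts on $\mathcal C$ also gives

$$yM(y)=2\tau\sum_ka_kc_kM(y-2a_k).\tag{8}$$

For $y\ge7/2$ and $a\in[1/2,1]$, Hölder's inequality yields

$$M(y-2a)\le\frac{\Gamma(y-1)^a\,\Gamma(y+1)^{1-a}}{\Gamma(y+1-2a)}M(y-2)^aM(y)^{1-a}\le e^{1/4}M(y-2)^aM(y)^{1-a}.$$

For the last step, note that $(\log\Gamma)''\le\pi^2/2-40/9<1/2$ on $[5/2,\infty)$. A chord over an interval of length $2$ therefore exceeds $\log\Gamma$ by at most $1/4$.

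Let $\varrho_j=M(y_j)/M(y_{j-1})$ for $j\ge1$. From (6), (8) and $y_j\ge2(j+1)(1-\delta)$, we get

$$\varrho_j\le\frac{1.11}{j+1}\max\{1,\sqrt{\varrho_j}\}.$$

As $1.11/(j+1)<1$, this forces $\varrho_j\le1.11/(j+1)$. Combining with (7), and writing $v=1.45\cdot1.11=1.6095$,

$$\sum_{j\ge1}|d_j|\frac{M(y_j)}{M(y_0)}\le\frac{0.9}{1.45}\sum_{j\ge1}\frac{v^j}{(j+1)!}=\frac{0.9}{1.45}\cdot\frac{e^v-1-v}{v}<0.93.$$

Hence (5) is positive. ∎

### C.3 Case (b): a single Tsallis entropy

By scaling, take $h(x)=x^{-a}$ with $0<a<1$. Put $A=U^{-a}-1$ and $B=(1-U)^{-a}-1$. The function $J(z,w)=\mathbb Ee^{-zA-wB}$ is symmetric, and $\bar g(t)=J(it,-it)$.

**Lemma C.2.** *For every $\tau>0$, the function $w\mapsto-\log J(\tau,w)$ is a CBF.*

By this lemma and (T3), $u=-\log J$ extends holomorphically to $\{|\arg z|+|\arg w|<\pi\}$. By the identity theorem, $u$ is symmetric and commutes with conjugation, and $e^{-u}=J$ when both real parts are positive.

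We need a growth bound. For $z,w>0$, restricting to $U\in[1/4,3/4]$ gives $0\le u\le C(1+z+w)$. By (T1), a CBF satisfies $|f(w)|\le f(|w|)/\cos(\omega/2)$ for $|\arg w|<\omega<\pi$. Applying (T3) to $u/((1+z)(1+w))$ gives

$$|u(z,w)|\le C_\omega(1+|z|)(1+|w|)\qquad(|\arg z|+|\arg w|<\omega<\pi).$$

Fix $0<\theta<\pi/2$, and let $\Psi_\theta(t)=u(te^{i\theta},te^{-i\theta})$ for $|\arg t|\le\theta$. For $t>0$, this is real by symmetry and nonnegative because $|J|\le1$. On the ray $\arg t=\theta$ it equals $u(|t|e^{2i\theta},|t|)$, whose imaginary part is nonnegative by Lemma C.2.

The function $\Psi_\theta$ grows at most quadratically, and $2<\pi/\theta$. By the Phragmén–Lindelöf principle, $\operatorname{Im}\Psi_\theta\ge0$ for $0<\arg t<\theta$. So $f_\theta(z)=\Psi_\theta(z^{\theta/\pi})$ is a CBF.

As $\theta\uparrow\pi/2$, dominated convergence gives $e^{-f_\theta(z)}\to\bar g(\sqrt z)$ for $z>0$. The limit of $f_\theta(z)$ is finite for small $z$, since $\bar g(0)=1$. It is then finite for all $z$, since $f_\theta(z)/z$ is nonincreasing. Hence $\bar g>0$, and $\Psi(\sqrt z)$ is a CBF by (T1).

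For the growth bound in (3), use the line of Appendix A.1 with $\theta=\pi/(2+2a)$, the maximizer of $S$. On this line $\operatorname{Im}Q$ is strictly increasing in $|v|$, with minimum $s$. By (1), $Q'$ has a simple zero at $v=0$. Laplace's method gives $\bar g(t)\sim ct^{-1/2}e^{-st}$, which completes (3). ∎

### C.4 Proof of Lemma C.2

We have

$$J(\tau,w)=\int_0^1k(q)\,e^{-w(q^{-a}-1)}dq,\qquad k(q)=e^{-\tau((1-q)^{-a}-1)}.$$

Start from $p^{-a}=\frac{a\sin\pi a}{\pi}\int_0^\infty\log(1+v/p)\,v^{-a-1}dv$ and substitute $b=1/(1+v)$. This gives

$$-\log k(q)=\int_0^1\log\frac{1-bq}{1-q}\,\mu(db),$$

where $\mu$ is infinite, atomless, and finite away from $b=1$.

Restrict $\mu$ to an initial interval of integer mass $N$, and discretize it. In this way $k$ is a pointwise limit of functions

$$k_N(q)=(1-q)^N\prod_l(1-b_lq)^{-m_l},\qquad0<m_l<1,\quad\sum_lm_l=N,$$

with finitely many distinct $b_l\in(0,1)$. These satisfy $0\le k_N\le1$ on $[0,1]$. Let $L_N(w)$ be the integral above with $k_N$ in place of $k$. By dominated convergence and (T1), it suffices to show that $-\log L_N$ is a CBF.

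Write $k_N(q)=\sum_{j\ge0}e_jq^j$. The coefficients decay geometrically, and $e_0=1$. The function $k_N$ is bounded at infinity and has integrable singularities, so Cauchy's formula gives

$$e_j=\frac{(-1)^N}\pi\int_1^\infty|k_N(x)|\sin\Big(\pi\sum_{l:\,b_lx>1}m_l\Big)x^{-j-1}dx\qquad(j\ge1).$$

The angle increases from $0$ to $N\pi$, so the integrand changes sign at most $N-1$ times. By (T2), the full sequence $(e_j)_{j\ge0}$ changes sign at most $N$ times.

Now substitute $q=(1+x)^{-\alpha}$. Then $L_N(w)=\int_0^\infty e^{-wx}\ell(x)\,dx$, where

$$\ell(x)=\alpha\sum_je_j(1+x)^{-\alpha(j+1)-1}=\int_0^\infty e^{-xy}m(y)\,dy,\qquad m(y)=\alpha e^{-y}\sum_j\frac{e_j\,y^{\alpha(j+1)}}{\Gamma(\alpha(j+1)+1)}.$$

All moments of $|m|$ are finite, by the geometric decay of $e_j$. Since $\ell$ vanishes to order $N$ at zero, $m$ integrates to zero against every polynomial of degree less than $N$. By (T2), $m$ has $n\le N$ sign changes, at points $x_1,\dots,x_n>0$.

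We finish with a polynomial multiplier, a device of Hirschman that Kwaśnicki and Simon (2022) use for bell-shaped densities. Put $\Pi(y)=\prod_l(x_l-y)$. As $m$ is positive near zero, $\Pi m\ge0$. The quotient $(\Pi(y)-\Pi(-w))/(y+w)$ is a polynomial in $y$ of degree less than $N$. Therefore

$$L_N(w)\prod_l(x_l+w)=\Pi(-w)\int_0^\infty\frac{m(y)}{y+w}\,dy=\int_0^\infty\frac{\Pi(y)m(y)}{y+w}\,dy.$$

For $\operatorname{Im}w>0$, the last integral has argument in $(-\pi,0)$, and each $x_l+w$ has argument in $(0,\pi)$. So $-\log L_N$ extends holomorphically to the cut plane, with positive imaginary part on the upper half-plane. It is nonnegative on $(0,\infty)$ because $L_N\le1$. ∎

## D Proofs of the results in Section 5

### D.1 Proof of Proposition 5.1

By (2) and the monotone density theorem,

$$\nu(x)\sim\alpha c_1^\alpha x^{-\alpha-1}.\tag{9}$$

Let $\vartheta(x)=\frac12(1+x)^{\alpha-\alpha'}$. Take an infinitely divisible law with no Gaussian part whose Lévy density, for $x>0$, is $(1-\vartheta(x))\nu(x)$ at $x$ and $\vartheta(x)\nu(x)$ at $-x$. Its characteristic function has modulus $e^{-\Psi/2}$, so it reproduces $V$.

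The tail indices follow from (9) and (T4), applied to this law and to its reflection. If $\alpha'=\alpha$, the Lévy measure is symmetric, and so is the law after a translation. ∎

### D.2 Proof of Proposition 5.2

Let $F$ be the distribution function of $\mathcal D^+$. By (2), $1-F(x)\asymp(1+x_+)^{-\alpha}$. By Lemma A.1, $|g|=e^{-\Psi/2}$ is integrable, so $\mathcal D^+$ has a bounded continuous density $f$. We claim that

$$f(x)\le C(1+x_+)^{-\alpha-1}.\tag{10}$$

Write $r$ as $r_0$ plus the compound Poisson sum of its jumps larger than $1$. For $b\in\{0,1\}$,

$$\big|\mathbb Ee^{(b+it)r_0}\big|=\mathbb Ee^{br_0}\cdot\exp\Big(-\int_0^1(1-\cos tx)e^{bx}\nu(x)\,dx\Big)\le Ce^{-\Psi(t)/2}.$$

By Fourier inversion, the density of $r_0$ is at most $C\min(1,e^{-x})$. By (9), the density of each large jump obeys a bound of the form (10). If $n$ summands add up to $x$, one of them is at least $x/n$. So a sum of $n$ such independent variables has density at most $Cn^{\alpha+2}(1+x_+)^{-\alpha-1}$. Averaging over the Poisson number of jumps proves (10).

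Now let $Y=\max_{j\ne i}(r_j+\lambda_i-\lambda_j)$, with distribution function $W(z)=\prod_{j\ne i}F(z-\lambda_i+\lambda_j)$. Then $\phi_i=\mathbb E[1-F(Y)]$ and $-\partial\phi_i/\partial\lambda_i=\mathbb Ef(Y)$. By (10) and integration by parts,

$$-\frac{\partial\phi_i/\partial\lambda_i}{\phi_i}\le C\,\frac{\int_0^\infty(1+z)^{-\alpha-2}W(z)\,dz}{\int_0^\infty(1+z)^{-\alpha-1}W(z)\,dz}.\tag{11}$$

The fraction is a weighted mean of the decreasing function $1/(1+z)$. It is at most $1$, which settles the case $\sigma_i=1$. By Chebyshev's association inequality, deleting factors from $W$ can only increase it.

Let $d=\lambda_i-\min_j\lambda_j$ and $n=\sigma_i-1\ge1$. First keep only the factor $F(z-d)$. Splitting at $z=d/2$ bounds the numerator by $CF(-d/2)+C(1+d)^{-\alpha-1}$. The denominator is at least $c(1+d)^{-\alpha}$. By Theorem 4.2, (11) is at most $C/(1+d)$. This also gives the rank bound when $d\ge n^{1/\alpha}$.

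If $d<n^{1/\alpha}$, keep instead the $n$ factors of the arms ranked before $i$. Their product lies between $F(z-n^{1/\alpha})^n$ and $F(z)^n$. The numerator is at most

$$\int_0^\infty(1+z)^{-\alpha-2}e^{-cn(1+z)^{-\alpha}}dz\le Cn^{-1-1/\alpha}.$$

The denominator is at least $c/n$, because $F(z-n^{1/\alpha})^n\ge1/2$ for $z\ge Cn^{1/\alpha}$. Hence (11) is at most $Cn^{-1/\alpha}\le C\sigma_i^{-1/\alpha}$. ∎
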